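# Rigidity of Material Laws under Controllability to Rest

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which autonomous, spatially local material laws allow an evolutionary equation in the sense of Picard to be brought to rest by a control acting on part of the domain. Consider the heat, scalar wave or Maxwell system with a symmetric, block-diagonal law whose memory part is continuous in space off a null set. We prove that the full state can be controlled to rest only if $M(z)=M_0+z^{-1}M_1$ outside the closure of the control region. The medium may be heterogeneous and anisotropic, and its dependence on $z$ is restricted only by Picard's well-posedness conditions. For all first-order systems of constant rank, we show that controllability to rest forces an algebraic dispersion relation wherever the uncontrolled medium is homogeneous. We also characterize the homogeneous isotropic heat conductors whose temperature can be brought to rest from a neighborhood of the boundary.

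## 1. Introduction

Picard's theory of evolutionary equations [16, 18] treats instantaneous, fractional, delayed and hereditary constitutive relations on the same footing. The equations have the form
$$(\partial_{t,\nu}M(\partial_{t,\nu})+A)U=F+BG .$$
Here $A$ is a skew-selfadjoint spatial operator, $F$ is a source and $BG$ is a control. The material law $M$ is a bounded holomorphic operator function on a right half plane, subject to a positivity condition. Buchinger and Seifert [4] developed a duality theory for these equations and began the study of their null controllability. Their criterion for general $M$ is an observability inequality, while their pointwise theory concerns the *memoryless* laws $M(z)=M_0+z^{-1}M_1$.

Our first question is which material laws can be controlled at all from a subregion. We call an equation *controllable to rest* if, after each smooth pulse $F=\varphi(t)A\psi(x)$, some control makes $U$ vanish from some time on. We consider the three model systems of [4], namely the heat, wave and Maxwell equations, with local, symmetric, block-diagonal laws. Assume that the memory part of the law is continuous in space off a null set. Our main result, Theorem 4.4, says that *controllability to rest forces the law to be memoryless on every uncontrolled open set*. No regularity, decay or sign of the memory kernels, and no analytic continuation of $M$, is assumed beyond Picard's conditions. If the control acts on all components, the problem reduces exactly to the memoryless one (Corollary 4.5).

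Our second aim is to go beyond these systems and this notion of rest. For every first-order system of constant rank and every measurable local law, we show that controllability to rest forces a reduced law to have finite memory (Theorem 4.2). Where the uncontrolled medium is homogeneous, the dispersion relation must be algebraic (Theorem 4.8). This also excludes memory in homogeneous anisotropic viscoelasticity with scalar density and selfadjoint moduli (Corollary 4.9). Finally, we ask only that the temperature come to rest after a heat pulse. If the conductivity is a function of $z$ times a smooth matrix field, the equation must then be a differential equation of order at most two in time, up to a common factor (Theorem 4.10).

Memory is known to obstruct control in many particular models. Ivanov and Pandolfi [9], in one dimension, and Romanov and Shamaev [17], in two, disproved controllability to rest for heat equations with memory under conditions such as the existence of a zero of the transformed kernel. The survey [14] describes the wave and telegraph equations as essentially the only exceptions. Corollary 4.11 makes this precise for all flux kernels admitted by Picard's theory. Fractional equations and viscoelastic fluids are treated in [12] and [13].

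The weaker property of hitting zero at one instant is disproved in [6, 7, 15]. Of these, [15] is closest in spirit to our work: it singles out the heat equation within a class of space-independent sectorial laws. Souza and Vanlaere [19] recently treated smooth space-dependent kernels in a zero-order term of the heat equation, under non-vanishing conditions at the final time. These one-instant results are not consequences of ours. Moving controls can restore controllability [5]; our control regions are fixed.

The use of entire functions to study rest comes from [9, 12], and high-frequency obstructions appear in [7, 19, 20]. Our argument measures memory by the supremum of a support, which is additive by Titchmarsh's theorem. The main step transfers bounds on this quantity from controlled solutions to the high-frequency symbol of the equation. It works for measurable coefficients and tolerates any finite loss of derivatives in the cost of control.

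Section 2 fixes the setting. Section 3 proves the transfer theorem. Section 4 contains the results on controllability, examples showing the role of the hypotheses, and an open problem.

## 2. Preliminaries

Inner products are linear in the second argument. We fix $0<\nu_0<\nu_1<\nu$, put $\mathbb C_+:=\{\operatorname{Re}z>\nu_0\}$, and write $\hat f(z)=\int e^{-zt}f(t)\,dt$. The space $L^2_\nu$ carries the measure $e^{-2\nu t}dt$. Balls are open, and the constant $C$ may change from line to line.

### 2.1. Evolutionary Equations

Let $\Omega\subseteq\mathbb R^d$ be open and $\mathcal H:=L^2(\Omega)^N$. Let $A$ be a skew-selfadjoint restriction of the distributional operator $\sum_kA_k\partial_k$, which we also denote by $A$. The $A_k$ are constant Hermitian matrices. Throughout, we assume that
$$\mathbb A(\xi):=\textstyle\sum_k\xi_kA_k\quad\text{has constant rank for }\xi\in\mathbb R^d\setminus\{0\}.$$
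The orthogonal projection $P=P(\xi)$ onto $\ker\mathbb A(\xi)$ is then smooth in $\xi$, and $|(1-P)v|\le C|\xi|^{-1}|\mathbb A(\xi)v|$. Differentiating $\mathbb AP=0$ gives
$$PA_kP=0,\qquad\text{hence}\qquad|\langle v,A_kw\rangle|\le\frac C{|\xi|}\big(|\mathbb A(\xi)v||w|+|v||\mathbb A(\xi)w|\big).\tag{2.1}$$

It is convenient to work with $Z(z)=zM(z)$.

**Definition 2.1.** A *local law* is a map $Z\colon\mathbb C_+\times\Omega\to\mathbb C^{N\times N}$, holomorphic in $z$ and measurable in $x$, such that
$$|Z(z,x)|\le C|z|,\qquad\operatorname{Re}\langle v,Z(z,x)v\rangle\ge c|v|^2$$
for some $c>0$ and all $z,x,v$. It is *memoryless* on a set if $Z(z,x)=zM_0(x)+M_1(x)$ for almost every $x$ in that set.

From now on $Z$ is a local law. Then $R(z):=(Z(z)+A)^{-1}$ is holomorphic on $\mathbb C_+$ with $\|R(z)\|\le1/c$. By Picard's theorem [18, Theorem 6.2.1], the solution operator $S_\nu=R(\partial_{t,\nu})$ is bounded and causal on $L^2_\nu(\mathbb R,\mathcal H)$.

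For $\xi\ne0$ we set
$$\Pi(z,x,\xi):=1-(PZP)^{-1}PZ,$$
where the inverse is taken on $\ker\mathbb A(\xi)$. Thus $|\Pi|\le C|z|$, and $\Pi v$ is characterized by
$$\Pi v-v\in\ker\mathbb A(\xi),\qquad Z\Pi v\in\operatorname{ran}\mathbb A(\xi).\tag{2.2}$$
We call $Z\Pi$ the *reduced law*.

**Example 2.2.** Let $Z=\operatorname{diag}(Z_1,Z_2)$. In each of the following cases $\Pi=\operatorname{diag}(\Pi_1,\Pi_2)$.

- *Heat and Wave Equations.* Here $A=\begin{pmatrix}0&\operatorname{div}\\ \operatorname{grad}&0\end{pmatrix}$. The classical equations have $Z=\operatorname{diag}(z,I)$ and $Z=z$, respectively. In general,
$$\Pi_1=1,\qquad\Pi_2=\frac{Z_2^{-1}\xi\xi^\top}{\xi^\top Z_2^{-1}\xi}.$$
- *Maxwell's Equations.* Here $d=3$, $A=\begin{pmatrix}0&-\operatorname{curl}\\ \operatorname{curl}&0\end{pmatrix}$, $Z_1=z\varepsilon(z,x)+\sigma(x)$ and $Z_2=z\mu(z,x)$. We have
$$\Pi_i=1-\frac{\xi\xi^\top Z_i}{\xi^\top Z_i\xi}\qquad(i=1,2).$$
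- *Elasticity.* Here $A=\begin{pmatrix}0&\operatorname{Div}\\ \operatorname{sym}\operatorname{grad}&0\end{pmatrix}$ acts on velocity and negative stress. With the injective map $\Xi v:=\operatorname{sym}(v\otimes\xi)$ and $\Gamma:=\Xi^*Z_2^{-1}\Xi$, we have
$$\Pi_1=1,\qquad\Pi_2=Z_2^{-1}\Xi\,\Gamma^{-1}\Xi^*.$$

### 2.2. The Length of Memory

A holomorphic function $f$ on $\mathbb C_+$ with values in a Banach space is *tempered* if it is polynomially bounded on each half plane $\operatorname{Re}z\ge\nu'>\nu_0$. It is then the Laplace transform of the distribution
$$\check f(\phi)=\frac1{2\pi}\int_{\mathbb R}f(\nu+is)\,\hat\phi(-\nu-is)\,ds\qquad(\phi\in C_c^\infty(\mathbb R)),\tag{2.3}$$
which is supported in $[0,\infty)$.

**Definition 2.3.** The *memory length* of $f$ is $\tau(f):=\sup\operatorname{spt}\check f$, with $\tau(0)=-\infty$.

**Lemma 2.4.** *Let $f,g,f_n$ be tempered with values in finite-dimensional spaces.*

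(a) *$\tau(f+g)\le\max\{\tau(f),\tau(g)\}$, and $\tau(f)\ge0$ unless $f=0$. Moreover, $\tau(f)\le0$ if and only if $f$ is a polynomial.*

(b) *If $\tau(f_n)\le T$ and $f_n\to f$ pointwise on $\operatorname{Re}z=\nu$ with a common polynomial bound, then $\tau(f)\le T$.*

(c) *$\tau(f)<\infty$ if and only if $f$ extends to an entire function of exponential type. In that case $\tau(f)=\limsup_{r\to\infty}r^{-1}\log|f(-r)|$.*

(d) *If $f$ is scalar and $\tau(f),\tau(g)<\infty$, then $\tau(fg)=\tau(f)+\tau(g)$.*

(e) *If $f\neq0$ is scalar, $\tau(f),\tau(fg)<\infty$, and $g$ extends to an entire function, then $\tau(g)\le\tau(fg)$.*

*Proof.* Part (a) is elementary, and (b) follows from (2.3) by dominated convergence. Part (c) is the Paley–Wiener–Schwartz theorem combined with the Phragmén–Lindelöf principle, see [8, Section 7.3] and [11]. Part (d) is Titchmarsh's convolution theorem [8, Theorem 4.3.3]. By Lindelöf's theorem [11], an entire quotient of entire functions of exponential type is of exponential type. Hence (e) follows from (c) and (d). ∎

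**Remark 2.5.** We record two further facts.

(i) Let $f$ be tempered with values in $L^2(Q)^n$, where $Q$ is a ball. Divide by a power of $z$ and apply the theorems of Paley–Wiener and Fubini. This shows that $f(\cdot,x)$ is tempered for almost every $x$. Using countably many test functions in (2.3), we obtain
$$\tau(f)=\operatorname*{ess\,sup}_{x\in Q}\tau(f(\cdot,x)).$$
Spatial differential operators with smooth coefficients commute with (2.3), so they do not increase $\tau(f)$.

(ii) We fix nonzero $\varphi_1,\varphi_2\in C_c^\infty(0,\infty)$ whose transforms have no common zero. One can take $\varphi_2(t)=e^{\theta t}\varphi_1(t)$ with $\theta$ outside a countable set. If $\tau(\hat\varphi_1g)$ and $\tau(\hat\varphi_2g)$ are less than $\infty$, then $g$ is entire, and so $\tau(g)\le\tau(\hat\varphi_1g)$.

### 2.3. Control Theory

Let $B$ be a bounded operator from a Hilbert space $\mathcal H_0$ to $\mathcal H$. Throughout, $D\subseteq\Omega$ is a nonempty open *uncontrolled set*: $Bh=0$ on $D$ for all $h\in\mathcal H_0$. We consider
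$$(Z(\partial_{t,\nu})+A)U=F+BG.\tag{2.4}$$

**Definition 2.6.** Equation (2.4) is *controllable to rest* if for all $\varphi\in C_c^\infty(0,\infty)$ and $\psi\in C_c^\infty(\Omega)^N$ there is $G\in L^2_\nu([0,\infty),\mathcal H_0)$ such that $S_\nu(\varphi\otimes A\psi+BG)$ has compact support in time.

The time of rest may depend on the source, and the control need not be switched off. We use only sources in the range of $A$ because other sources can create static fields, such as those of electric charges.

**Remark 2.7.** (i) An initial state with zero history corresponds to a source $\delta_0\otimes f$. If it can be brought to rest, convolution with $\varphi$ shows that the same is true for $\varphi\otimes f$.

(ii) The notion in [4, Definition 4.3] also admits sources acting after the final time $T$, and it forces $B$ to be onto. Indeed, by [4, Theorem 4.5] it implies $\|V\|\le C\|B^*V\|$ for all adjoint solutions $V$ with source in $[T,\infty)$. By translation and density this holds for all sources, and then for all $V$, since the adjoint solution operator has dense range. A restriction on the sources is therefore necessary for localized controls.

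## 3. Evolutionary Equations at High Frequencies

In this section we fix a ball $Q\Subset\Omega$ and $\xi\in\mathbb R^d\setminus\{0\}$, and we put $e_j(x):=e^{ij\xi\cdot x}$ for $j\in\mathbb N$. In an uncontrolled ball, a controlled solution is the sum of the free solution and a solution of the homogeneous equation. We study these two parts separately.

### 3.1. The Free Solution

**Lemma 3.1.** *For $z\in\mathbb C_+$ and $\psi\in C_c^\infty(\Omega)^N$, the sequence $\bar e_jR(z)A(e_j\psi)$ converges weakly in $\mathcal H$ to $\Pi(z,\cdot,\xi)\psi$.*

*Proof.* Since $RA\subseteq1-RZ$, the sequence equals $\psi-w_j$ with $w_j:=\bar e_jR(e_jZ\psi)$. The $w_j$ are bounded and satisfy
$$(Z+A+ij\mathbb A(\xi))w_j=Z\psi$$
in distributions. Let $w$ be a weak accumulation point. Dividing the equation by $j$ gives $w=Pw$. Applying $P$ to it gives $P(Z+A)w=PZ\psi$. By (2.1) we have $PAPw=0$, so $w=(PZP)^{-1}PZ\psi$. ∎

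### 3.2. Solutions of the Homogeneous Equation

These solutions need not be smooth, but a small number of linear conditions makes them very small in the interior. For elliptic equations this idea is due to Bebendorf and Hackbusch [3], see also [1]. We combine their iteration with (2.1), which is the mechanism of Murat's and Tartar's compensated compactness.

**Lemma 3.2.** *Let $K\subset Q$ be compact and $m\in\mathbb N$. There is $C$ with the following property. For each $\lambda\ge1$ there is a subspace $\mathcal V_\lambda\subseteq L^2(Q)^N$ of codimension at most $C\lambda^d$ such that*
$$\|V\|_{L^2(K)}\le C(|z|/\lambda)^m\|V\|_{L^2(Q)}$$
*whenever $z\in\mathbb C_+$, $V\in\mathcal V_\lambda$ and $(Z(z)+A)V=0$ in $Q$.*

*Proof.* Regard $Q$ as a subset of a large torus. For real $\eta\in C_c^\infty(Q)$, put $f:=\eta V$ and $f_k:=(\partial_k\eta)V$. Then
$$(Z+A)f=\sum_kA_kf_k,\qquad\|Af\|+\|Af_k\|\le C|z|\|V\|_{L^2(\operatorname{spt}\eta)}.$$
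By Parseval's identity $\operatorname{Re}\langle f,Af\rangle=0$. Hence $c\|f\|^2\le\sum_k|\langle f,A_kf_k\rangle|$.

Suppose that the Fourier coefficients of $f$ vanish at all frequencies of length at most $\lambda$. Applying (2.1) at each remaining frequency gives
$$\|\eta V\|^2\le C|z|\lambda^{-1}\|V\|^2_{L^2(\operatorname{spt}\eta)}.$$
Choose cutoffs $\eta_1,\dots,\eta_{2m}$ with $\eta_1=1$ on $K$ and $\eta_{l+1}=1$ on $\operatorname{spt}\eta_l$. Define $\mathcal V_\lambda$ by imposing the Fourier condition on every $\eta_lV$, and iterate the estimate. ∎

### 3.3. Transfer of Memory Bounds

**Definition 3.3.** Let $v$ be tempered with values in $\mathbb C^N$. A *response* to $v$ is a sequence of tempered functions $U_j$ with values in $L^2(Q)^N$ such that, for some $C,k$, all $j$ and all $\operatorname{Re}z\ge\nu_1$,
$$(Z(z)+A)U_j(z)=A(e_jv(z))\ \text{ in }Q,\qquad\|U_j(z)\|\le C(j|z|)^k.\tag{3.1}$$

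**Theorem 3.4.** *Let $(U_j)$ be a response to $v$, let $Y$ be tempered with values in $L^\infty(Q)^{N'\times N}$, and let $T\in\mathbb R$. If $\tau(YU_j)\le T$ for all $j$, then*
$$\tau\big(Y(\cdot,x)\Pi(\cdot,x,\xi)v\big)\le T\qquad\text{for almost every }x\in Q.$$

*Proof.* Fix $w\in C_c^\infty(Q)^{N'}$. It suffices to prove $\tau(h)\le T$ for
$$h(z):=\langle w,Y(z)\Pi(z,\cdot,\xi)v(z)\rangle_{L^2(Q)}.$$

*Step 1: Splitting.* Choose $\chi\in C_c^\infty(\Omega)$ with $\chi=1$ on $Q$. Put
$$U_j^0:=RA(\chi e_jv)=(1-RZ)(\chi e_jv),\qquad V_j:=U_j-U_j^0|_Q .$$
Then $(Z+A)V_j=0$ in $Q$. After enlarging $k\in\mathbb N$, we have for $\operatorname{Re}z\ge\nu_1$
$$\|Y(z)\|_\infty+|z||v(z)|\le C|z|^k,\qquad\|V_j(z)\|\le C(j|z|)^k.$$

For a large integer $\ell$ let $n:=\ell^{2d+3}$. All constants below are independent of $\ell$. Define the $n\times n$ matrix
$$X(z):=\big(\langle e_iw,Y(z)U_j(z)\rangle\big)_{i,j=1}^n=X^0(z)+X^1(z),$$
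where $X^0$ and $X^1$ are formed with $U^0_j$ and $V_j$. On every bounded set we have $\|\sum_j\alpha_je_j\|_{L^2}\le C|\alpha|$. Writing $V_\alpha:=\sum_j\alpha_jV_j$ for a unit vector $\alpha\in\mathbb C^n$, we therefore obtain
$$\|X^0(z)\|\le C|z|^{2k},\qquad|X^1(z)\alpha|\le C|z|^k\|V_\alpha(z)\|_{L^2(\operatorname{spt}w)},\qquad\|V_\alpha(z)\|\le Cn^{k+1}|z|^k.\tag{3.2}$$
By Lemma 3.1, the $j$-th diagonal entry of $X^0(z)$ tends to $h(z)$. Hence
$$n^{-1}\operatorname{tr}X^0(z)\to h(z)\qquad(\ell\to\infty).\tag{3.3}$$

*Step 2: A subspace on which $X^1$ is small.* Put $m:=(2d+3)(k+1)+2k+1$, so that $n^{k+1}\ell^{2k}=\ell^{m-1}$. Apply Lemma 3.2 with this $m$, with $K=\operatorname{spt}w$ and with $\lambda=\ell^2$. Let $\pi_\ell$ be the orthogonal projection onto
$$\big\{\alpha\in\mathbb C^n:\ V_\alpha(\nu+is)\in\mathcal V_{\ell^2}\text{ for all }s\in\ell^{-1}\mathbb Z\cap[-2\ell,2\ell]\big\}.$$
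This projection does not depend on $z$, and
$$\operatorname{rank}(1-\pi_\ell)\le C\ell^{2d+2}=Cn/\ell.\tag{3.4}$$

Take a unit vector $\alpha\in\operatorname{ran}\pi_\ell$ and put $y(s):=X^1(\nu+is)\alpha$. At the nodes $s\in\ell^{-1}\mathbb Z\cap[-2\ell,2\ell]$, Lemma 3.2 and (3.2) give
$$|y(s)|\le C\ell^{m-1}(\ell/\ell^2)^m=C/\ell.$$
Cauchy's estimates and (3.2) give $|y^{(m)}|\le C\ell^{m-1}$ on $[-2\ell,2\ell]$. For $|s|\le\ell$, Lagrange interpolation at the $m$ nearest nodes now yields
$$|y(s)|\le C/\ell+C\ell^{-m}\ell^{m-1}\le C/\ell.$$
The interpolation is applied to $\operatorname{Re}\langle\beta,y\rangle$ for unit vectors $\beta$, so its constants do not depend on $n$. For $|s|>\ell$, (3.2) directly gives $|y(s)|\le C|\nu+is|^{m-1}$. Together,
$$\|X^1(z)\pi_\ell\|\le C|z|^m/\ell\qquad(\operatorname{Re}z=\nu).\tag{3.5}$$

*Step 3: Taking the trace.* The function $h_\ell:=n^{-1}\operatorname{tr}(X\pi_\ell)$ is a linear combination of the entries of $X$ with constant coefficients. Hence $\tau(h_\ell)\le T$. By (3.2), (3.4) and (3.5), on $\operatorname{Re}z=\nu$ we have
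$$|h_\ell-n^{-1}\operatorname{tr}X^0|\le n^{-1}\operatorname{rank}(1-\pi_\ell)\|X^0\|+\|X^1\pi_\ell\|\le C|z|^m/\ell.$$
By (3.2) and (3.3), $h_\ell\to h$ on this line with a common polynomial bound. Lemma 2.4(b) gives $\tau(h)\le T$. ∎

## 4. Material Laws of Controllable Equations

### 4.1. Finite Memory

**Lemma 4.1.** *Let (2.4) be controllable to rest, let $Q\Subset D$ be a ball, and let $\varphi\in C_c^\infty(0,\infty)$. There is a finite $T\ge\tau(\hat\varphi)$ such that, for all $\xi\neq0$ and $v_0\in\mathbb C^N$, the function $\hat\varphi v_0$ has a response with $\tau(U_j)\le T$ for all $j$.*

*Proof.* Choose $\chi\in C_c^\infty(D)$ with $\chi=1$ on $Q$. Let $\mathcal E$ be the Fréchet space of smooth fields supported in $\operatorname{spt}\chi$. For every $\psi\in\mathcal E$ there is a compactly supported $U\in L^2([0,\infty),L^2(D)^N)$ with
$$(Z(z)+A)\hat U(z)=\hat\varphi(z)A\psi\quad\text{in }D.\tag{4.1}$$
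This holds for $\operatorname{Re}z>\nu$, and by analyticity on $\mathbb C_+$.

Let $\mathcal E_n$ consist of those $\psi$ for which such a $U$ exists with $\operatorname{spt}U\subseteq[0,n]$ and $\|U\|\le n$. These sets cover $\mathcal E$ and are convex and symmetric. They are closed by weak compactness. By Baire's theorem, one of them is a neighborhood of $0$. Thus there are $T,C,k$ such that every $\psi$ admits a $U$ with $\operatorname{spt}U\subseteq[0,T]$ and $\|U\|\le C\|\psi\|_{C^k}$. Take $\psi=\chi e_jv_0$, and enlarge $T$ if necessary. ∎

Only the local equation (4.1) was used. The necessary conditions below therefore also apply to boundary controls with square integrable solutions.

**Theorem 4.2.** *Let (2.4) be controllable to rest and let $Q\Subset D$ be a ball. There is $T<\infty$ such that, for almost every $x\in Q$ and all $\xi\ne0$,*
$$\tau(\Pi(\cdot,x,\xi))\le T,\qquad\tau(Z(\cdot,x)\Pi(\cdot,x,\xi))\le T.$$

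*Proof.* Take the responses from Lemma 4.1. Since $ZU_j=A(e_j\hat\varphi v_0-U_j)$, we also have $\tau(ZU_j)\le T$. Apply Theorem 3.4 with $Y=1$ and with $Y=Z$, letting $v_0$ run through a basis. This gives $\tau(\hat\varphi\Pi),\tau(\hat\varphi Z\Pi)\le T$ for almost every $x$ and all rational $\xi\neq0$. Lemma 2.4(b) extends these bounds to all $\xi\neq0$. Now take $\varphi=\varphi_1,\varphi_2$ and use Remark 2.5(ii). ∎

### 4.2. Heat, Wave and Maxwell's Equations

We first show that in an anisotropic medium all directions must share the same dependence on $z$.

**Lemma 4.3.** *Let $W=W^\top$ be a holomorphic $d\times d$ matrix function on $\mathbb C_+$. Assume that $|W(z)|\le C|z|^k$ and $|\xi^\top W(z)\xi|\ge c|z|^{-k}|\xi|^2$ for real $\xi$. If*
$$\tau\big(W\xi/\xi^\top W\xi\big)\le T<\infty\qquad\text{for all real }\xi\neq0,$$
*then $W(z)$ is a scalar multiple of $W(\nu)$ for every $z$.*

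*Proof.* For real $\xi,\eta\ne0$ and small real $s$, put
$$b_s:=\frac{\eta^\top W(\xi+s\eta)}{(\xi+s\eta)^\top W(\xi+s\eta)},\qquad r:=\frac{\eta^\top W\eta}{\xi^\top W\xi}.$$
Then $\tau(b_s)\le T$. By symmetry of $W$, the quotients $(b_s-b_0)/s$ converge to $r-2b_0^2$ as $s\to0$, with a common polynomial bound. Hence $\tau(r)\le2T$. Exchanging $\xi$ and $\eta$ gives $\tau(1/r)\le2T$.

Titchmarsh's theorem yields $\tau(r)+\tau(1/r)=0$. So $r$ and $1/r$ are polynomials, and $r$ is constant. The claim follows by polarization. ∎

A law is memoryless precisely where $\partial_z^2Z$ vanishes identically. We will use the following condition on this memory part.

**(C)** There is a null set $\mathcal N$ such that, for every $z$, the restriction of $\partial_z^2Z(z,\cdot)$ to $D\setminus\mathcal N$ is continuous.

Condition (C) allows jumps across interfaces of measure zero. It places no restriction on a summand $zM_0(x)+M_1(x)$.

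**Theorem 4.4.** *Let $A$ be the operator of the heat and wave equations or of Maxwell's equations. Let $Z=\operatorname{diag}(Z_1,Z_2)$ be a local law with $Z_i^\top=Z_i$, and let (2.4) be controllable to rest.*

(a) *For $i=1,2$ and almost every $x\in D$, we have $Z_i(z,x)=g_i(z,x)Z_i(\nu,x)$ with scalar $g_i$. On every ball $Q\Subset D$,*
$$\operatorname*{ess\,sup}_{x\in Q}\tau(Z_i(\cdot,x))<\infty,\qquad\operatorname*{ess\,inf}_{x\in Q}\tau(Z_i(\cdot,x))=0.$$

(b) *If (C) holds, or if $d=1$, then $Z$ is memoryless on $D$.*

(c) *Suppose that $Z=zM_0+M_1$ on a ball $Q\Subset D$, with $M_0,M_1$ Lipschitz there. Then $g_1$ and $g_2$ are independent of $x\in Q$ for Maxwell's equations. The same holds for $g_2$ for the heat and wave equations with $d\ge2$.*

*Proof.* (a) Fix $Q$. By Theorem 4.2 and the formulas in Example 2.2, Lemma 4.3 applies at almost every $x\in Q$. We take $W=Z_2^{-1}$ for the heat and wave equations, where $Z_1$ is already scalar, and $W=Z_i$ for Maxwell's equations. This proves the factorization.

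In particular, $\Pi$ does not depend on $z$. We have $Z_i\Pi_i=g_iZ_i(\nu,\cdot)\Pi_i$ and $\Pi_i\ne0$. Theorem 4.2 therefore gives $0\le\tau(g_i(\cdot,x))\le T$ almost everywhere on $Q$.

Suppose that $\tau(g_1(\cdot,x))\ge\delta>0$ almost everywhere on $Q$. The argument for $g_2$ is the same. Take a response $U_j=(U_{j,1},U_{j,2})$ to $\hat\varphi_1v_0$ from Lemma 4.1. For fixed $j$, put $t_0:=\tau(\hat\varphi_1)$ and $t_i:=\tau(U_{j,i})<\infty$.

Since $A$ is off-diagonal, $Z_1U_{j,1}$ consists of spatial derivatives of the second component of $e_j\hat\varphi_1v_0-U_j$, and conversely. Titchmarsh's theorem at almost every $x$ and Remark 2.5(i) give
$$t_1+\delta\le\tau(Z_1U_{j,1})\le\max\{t_0,t_2\},\qquad t_2\le\tau(Z_2U_{j,2})\le\max\{t_0,t_1\}.\tag{4.2}$$
It follows that $t_1\le t_0-\delta$, for every $j$ and $v_0$. Apply Theorem 3.4 with $Y$ the projection onto the first component. We get $\tau(\hat\varphi_1\Pi_1)\le t_0-\delta$ almost everywhere. But $\Pi_1$ is nonzero and independent of $z$, so $\tau(\hat\varphi_1\Pi_1)=t_0$. This is a contradiction.

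(b) Assume (C) and let $x\in D\setminus\mathcal N$. By (a), there are $x_n\in D\setminus\mathcal N$ with $x_n\to x$ and $\tau(Z_i(\cdot,x_n))\le1/n$. By Montel's theorem, a subsequence of $Z_i(\cdot,x_n)$ converges locally uniformly to some $W$ with $|W(z)|\le C|z|$. Lemma 2.4(b) gives $\tau(W)\le0$, so $W$ is a polynomial of degree at most one. By (C), $\partial_z^2Z_i(z,x)=W''(z)=0$.

Now let $d=1$. Then the $U_j$ are tempered with values in $H^1(Q)^2$. The derivative of an $H^1$ function vanishes almost everywhere on its zero set. Let $E:=\{x\in Q:\tau(g_1(\cdot,x))\ge\delta\}$. Applying this fact to the values of (2.3), we see that (4.2) remains true with $\mathbf 1_EU_{j,i}$ in place of $U_{j,i}$. Multiplying $Y$ by $\mathbf 1_E$, we conclude as before that $E$ is null. The same applies to $g_2$. Hence $\tau(Z(\cdot,x))=0$ almost everywhere, and $Z(\cdot,x)$ is affine.

(c) Write $g:=g_i=1+(z-\nu)b(x)$ and $H:=Z_i(\nu,\cdot)$. The function $b$ is Lipschitz, and $|g|$ is bounded below. Put $\mathbb D(\zeta)v:=\zeta^\top v$ for Maxwell's equations and $\mathbb D(\zeta)v:=\zeta\wedge v$ otherwise.

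Take the responses from Lemma 4.1. The field $gHU_{j,i}$ is a curl or a gradient, respectively, so $\mathbb D(\nabla)$ annihilates it. By the product rule,
$$\frac{z-\nu}{g}\,\mathbb D(\nabla b)HU_{j,i}=-\mathbb D(\nabla)(HU_{j,i}).$$
The right-hand side has memory length at most $T$. By Theorem 3.4 and Remark 2.5(ii), the function $(z-\nu)g^{-1}\mathbb D(\nabla b)H\Pi_i$ is entire for almost every $x$ and all rational $\xi\ne0$.

The range of $H\Pi_i$ is $\xi^\perp$ or $\mathbb C\xi$, respectively, and these ranges span $\mathbb C^d$. Moreover, $\mathbb D(\zeta)\ne0$ for $\zeta\ne0$. Thus $(z-\nu)/g$ is entire at almost every point where $\nabla b\ne0$, which forces $b=0$ there. Hence $\nabla(b^2)=0$ almost everywhere, and $b$ is constant by continuity. ∎

**Corollary 4.5.** *Let $A$ be one of the operators in Theorem 4.4, and let $Z$ be a symmetric, block-diagonal local law satisfying (C). Let $B$ be multiplication by $\mathbf 1_{\Omega\setminus D}$ on $\mathcal H$. The following are equivalent:*

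(i) *Equation (2.4) is controllable to rest.*

(ii) *The law $\widetilde Z:=\mathbf 1_DZ+\mathbf 1_{\Omega\setminus D}\,z$ is memoryless on $\Omega$, and the equation with law $\widetilde Z$ is controllable to rest.*

*Proof.* By Theorem 4.4, it suffices to show that two local laws $Z,\widetilde Z$ which agree on $D$ are controllable to rest simultaneously. Assume that $Z$ is.

Choose $\rho\in C_c^\infty([0,\infty))$ with $\rho(0)=1$, and extend $\rho$ and $\rho'$ by zero. Then $\varphi=\rho*\varphi'-\rho'*\varphi$. Combine the controls for $\varphi'\otimes A\psi$ and $\varphi\otimes A\psi$ in the same way. This gives a control $G$ for $\varphi\otimes A\psi$ whose solution $U$ has compact support and lies in $\operatorname{dom}(\partial_{t,\nu})$. The same $U$ solves the equation with law $\widetilde Z$ and control
$$G+(\widetilde Z-Z)(\partial_{t,\nu})U\in L^2_\nu([0,\infty),\mathcal H).\qquad∎$$

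**Example 4.6.** Consider symmetric, block-diagonal laws satisfying (C).

- *Heat Equation.* On $D$, controllability to rest allows only flux laws of the form $(\alpha(x)\partial_t+\beta(x))q=-\kappa(x)\operatorname{grad}u$ with scalar $\alpha,\beta$. These are the laws of Fourier and Cattaneo type.
- *Wave Equation.* Kelvin–Voigt, Zener and fractional viscoelastic laws on any open part of $D$ prevent controllability to rest.
- *Maxwell's Equations.* The same is true of Debye, Drude, Lorentz and Cole–Cole dispersion. Even without dispersion, if the coefficients are Lipschitz on a ball $Q\Subset D$ and $\varepsilon>0$, then $\sigma$ must be a constant multiple of $\varepsilon$ on $Q$.

**Remark 4.7.** Symmetry cannot be omitted from Theorem 4.4. Let $\Omega\subset\mathbb R^2$ be a smooth bounded domain, and impose Dirichlet conditions on $u$. Let $J$ be the rotation by $\pi/2$, and take $Z_1=z$ and $Z_2=(1+e^{-z}J)^{-1}$.

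Since $\operatorname{div}J\operatorname{grad}=0$, the function $w:=u-\varphi\otimes\psi_1$ solves the classical heat equation with a source of compact support. By [10], it can be brought to rest from any nonempty open set. The flux $q(t)=-\operatorname{grad}w(t)-J\operatorname{grad}w(t-1)$ then comes to rest as well. Yet $Z_2$ has poles, so $\tau(Z_2)=\infty$.

### 4.3. General Systems in Homogeneous Media

We return to an arbitrary operator $A$ of constant rank. The next theorem requires neither symmetry nor a block structure.

**Theorem 4.8.** *Let (2.4) be controllable to rest, and let $Z$ be independent of $x$ on a ball $Q\Subset D$. For every $\xi\neq0$ there is a polynomial $p_\xi$ in two variables such that, on $Q$,*
$$\det\big(Z(z)+\lambda\mathbb A(\xi)\big)=\det\big(PZ(z)P|_{\ker\mathbb A(\xi)}\big)\,p_\xi(z,\lambda).$$

The first factor has no zeros in $\mathbb C_+$, so the dispersion relation is $p_\xi=0$.

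*Proof.* Let $\mathbb A^+$ be the Moore–Penrose inverse of $\mathbb A=\mathbb A(\xi)$, and put $\Lambda:=\mathbb A^+Z\Pi$. Theorem 4.2 gives $\tau(\Lambda)<\infty$.

Take $T$ from Lemma 4.1 for $\varphi_1$. Call $v$ *admissible* if it has a response with $\tau(U_j)\le T$ for all $j$. In that case $\tau(\Pi v)\le T$ by Theorem 3.4. By (2.2), the functions $U_j':=ij(e_j\Pi v-U_j)$ satisfy
$$(Z+A)U_j'=ij\,e_jZ\Pi v=A(e_j\Lambda v).$$
Hence $\Lambda v$ is admissible too, with the same $T$. Start from $v=\hat\varphi_1v_0$ and use $(1-P)\Pi\Lambda=\Lambda$. This gives $\tau(\hat\varphi_1\Lambda^k)\le T$, and therefore
$$\tau(\Lambda^k)\le T\qquad\text{for all }k\ge1.$$

Every symmetric polynomial in $N$ variables is a linear combination of products of at most $N$ power sums. So every symmetric polynomial $s$ in the eigenvalues of $\Lambda$ satisfies $\tau(s)\le NT$. Applying this to $s^k$ gives $k\tau(s)\le NT$ for all $k$. Thus $s$ is a polynomial in $z$.

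Finally, $\Lambda$ vanishes on $\ker\mathbb A$ and maps into $\operatorname{ran}\mathbb A$. Schur's determinant formula gives the asserted identity with
$$p_\xi=\det(\mathbb A|_{\operatorname{ran}\mathbb A})\det\big((\lambda+\Lambda)|_{\operatorname{ran}\mathbb A}\big).\qquad∎$$

**Corollary 4.9.** *In Theorem 4.8, let $A$ be the operator of elasticity. Assume that, on $Q$, $Z=\operatorname{diag}(Z_1,Z_2)$ with scalar $Z_1$, and that $Z(r)$ is Hermitian for real $r>\nu_0$. Then $Z$ is memoryless on $Q$.*

*Proof.* We have $Z\Pi=\operatorname{diag}(Z_1,\Xi\Gamma^{-1}\Xi^*)$. By Theorem 4.2, $Z_1$ and $\Gamma^{-1}$ have finite memory length. The entire function $H:=Z_1\Gamma^{-1}$ is Hermitian on the real axis. By the previous proof, $\operatorname{tr}H^2=\frac12\operatorname{tr}\Lambda^4$ is a polynomial. So $H$ is polynomially bounded on the real axis, and $\tau(H)\le0$ by Lemma 2.4(c). By Titchmarsh's theorem, $Z_1$ and $\Gamma^{-1}$ are polynomials.

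The matrices $\Gamma(z,\xi)$ for finitely many $\xi$ determine the tensor $Z_2(z)^{-1}=(c_{ijkl})$ linearly. Indeed, if they vanish for all $\xi$, then $c_{ijkl}$ is antisymmetric in $j,l$ and symmetric in $i,j$, hence zero. Thus $Z_2$ is rational, and the entire function $\Pi_2$ is a polynomial.

For real $r>\nu_0$, the projection $\Pi_2(r)$ is orthogonal for the inner product $\langle\cdot,Z_2(r)\cdot\rangle$. Since $c\le Z_2(r)\le Cr$, we get $|\Pi_2(r)|\le C\sqrt r$. So $\Pi_2$ is constant in $z$. Each $Z_2\Pi_2$ is a polynomial, and the ranges $\operatorname{ran}\Pi_2=Z_2(\nu)^{-1}\operatorname{ran}\Xi$ span all symmetric matrices as $\xi$ varies. Hence $Z_2$ is a polynomial. The degrees are at most one because $|Z|\le C|z|$. ∎

### 4.4. Bringing Only the Temperature to Rest

Let $A$ be the operator of the heat equation, and write $U=(u,q)$. We say that *the temperature is controllable to rest* if, for every $F=(\varphi\otimes f,0)$ with $\varphi\in C_c^\infty(0,\infty)$ and $f\in C_c^\infty(\Omega)$, some $G\in L^2_\nu([0,\infty),\mathcal H_0)$ makes $u$ compactly supported in time. By Remark 2.7(i), this holds whenever all smooth initial temperatures can be controlled to rest.

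**Theorem 4.10.** *Let $Z=\operatorname{diag}\big(a(z,x),g(z)\kappa(x)^{-1}\big)$ on $D$, where $g$ is scalar and $\kappa$ is smooth, real symmetric and positive definite. If the temperature is controllable to rest, then $\tau(g)<\infty$, and $g(z)a(z,x)$ is a polynomial in $z$ of degree at most two for almost every $x\in D$.*

Here $a$ is only assumed to be measurable in $x$.

*Proof.* Put $\mathcal L:=-\operatorname{div}\kappa\operatorname{grad}$, $p:=ga$ and $\gamma:=\hat\varphi g$, where $\varphi\in\{\varphi_1,\varphi_2\}$. Fix a ball $Q\Subset D$ and $\xi\ne0$. For $f=\mathcal L\psi$ with $\psi\in C_c^\infty(D)$, eliminating $q$ gives $p\hat u=\mathcal L(\gamma\psi-\hat u)$ in $D$.

Apply the Baire argument of Lemma 4.1 to this equation, and then interior elliptic regularity. We obtain tempered functions $u_j$ with values in $H^2(Q)$ such that
$$pu_j=\mathcal L(\gamma e_j-u_j)\ \text{ in }Q,\qquad\tau(u_j)\le T,\qquad\|u_j(z)\|_{H^2(Q)}\le C(j|z|)^k.\tag{4.3}$$
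The pairs $\big(u_j,\,g^{-1}\kappa\operatorname{grad}(\gamma e_j-u_j)\big)$ form a response to $(\gamma,0)$. Since $\Pi_1=1$, Theorem 3.4 gives, for every tempered $y$ with values in $L^\infty(Q)$,
$$\tau(yu_j)\le t\text{ for all }j\quad\Longrightarrow\quad\tau(y\gamma)\le t.\tag{4.4}$$

With $y=1$ we get $\tau(\gamma)\le T$, and hence $\tau(g)<\infty$ by Remark 2.5(ii). Then (4.3) gives $\tau(pu_j)\le T$, and (4.4) gives $\tau(p\gamma)\le T$. For almost every $x$, the function $p(\cdot,x)$ is therefore meromorphic on $\mathbb C$, with poles among the countably many zeros of $\gamma$.

The next two steps use that, for $w\in H^2(Q)$,
$$\mathcal Lw=0\quad\text{almost everywhere on }\{w=0\}.\tag{4.5}$$

*There are no poles.* Let $z_0\notin\mathbb C_+$ be a zero of $\gamma$ of order $m$. Let $E$ be the set of $x\in Q$ for which $p(\cdot,x)$ has a pole at $z_0$. The functions $u_j$ and $pu_j$ are entire, with values in $H^2(Q)$ and $L^2(Q)$ respectively.

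Suppose that $u_j(\cdot,x)$ vanishes at $z_0$ to order at least $l$ for almost every $x\in E$, where $0\le l\le m$. Apply (4.5) to the Taylor coefficients of $\gamma e_j-u_j$. By (4.3), $pu_j$ also vanishes to order at least $l$ on $E$. Because of the pole, $u_j$ then vanishes to order at least $l+1$. By induction the order is at least $m+1$.

For $y:=\mathbf 1_E(z-z_0)^{-m-1}$, Lemma 2.4(e) gives $\tau(yu_j)\le T$. By (4.4), $y\gamma$ is entire, so $E$ is null. Thus $p(\cdot,x)$ is entire almost everywhere, and $\tau(p)\le T$ by Lemma 2.4(e).

*The memory length is zero.* For $\delta>0$ let $E:=\{x\in Q:\tau(p(\cdot,x))\ge\delta\}$. Titchmarsh's theorem, (4.3), and (4.5) applied to the values of (2.3) give
$$\tau(\mathbf 1_Eu_j)+\delta\le\tau(\mathbf 1_Epu_j)\le\max\{\tau(\gamma),\tau(\mathbf 1_Eu_j)\}.$$
So $\tau(\mathbf 1_Eu_j)\le\tau(\gamma)-\delta$ for all $j$. By (4.4) with $y=\mathbf 1_E$, the set $E$ is null. Hence $p(\cdot,x)$ is a polynomial almost everywhere. Its degree is at most two because $|p|\le C|z|^2$. ∎

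For example, the temperature in
$$\partial_tu-\Delta u+\int_0^tK(t-s,x)u(s,x)\,ds=\mathbf 1_\omega G,$$
with $K$ bounded and measurable, is controllable to rest only if $K$ vanishes almost everywhere outside $\overline\omega$.

**Corollary 4.11.** *Let $\Omega$ be a smooth bounded domain, with Dirichlet conditions for $u$. Let $\omega$ be the intersection of $\Omega$ with an open neighborhood of $\partial\Omega$, assume that $\omega$ is not dense in $\Omega$, and let $BG=(\mathbf 1_\omega G,0)$. Let $Z=\operatorname{diag}(a(z),g(z)I)$ be a local law which is real for real $z$. The following are equivalent:*

(i) *The temperature is controllable to rest.*

(ii) *$\tau(g)<\infty$, and $ag$ is a polynomial of degree at most two.*

*If $a(z)=z$, they hold if and only if the flux law is $(\alpha\partial_t+\beta)q=-\operatorname{grad}u$ with constants $\alpha,\beta$.*

*Proof.* Theorem 4.10 shows that (i) implies (ii). Conversely, under (ii) the polynomial $p=ag$ is real with positive leading coefficient, and
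$$p(\partial_t)u-\Delta u=(g(\partial_t)\varphi)\otimes f+\mathbf 1_\omega\widetilde G,\qquad\widetilde G=g(\partial_t)G.$$
The first term on the right has compact support. If $\deg p=0$, take $\widetilde G=0$. Otherwise this is a heat or telegraph equation with constant coefficients. Both are null controllable from $\omega$ with $L^2$ controls in sufficiently large time [10, 2]. So some compactly supported $\widetilde G$ brings $u$ to rest. Since $1/g$ is bounded on $\mathbb C_+$, the control $G=g(\partial_t)^{-1}\widetilde G$ lies in $L^2_\nu([0,\infty),L^2(\Omega))$.

If $a=z$, condition (ii) says exactly that $g$ is a polynomial of degree at most one. ∎

**Remark 4.12.** In Theorem 4.10, the factor $g$ cannot be allowed to depend on $x$. Take $\Omega$ and $B$ as in Corollary 4.11 and a real $\theta\in C_c^\infty(\Omega)$. Put $h:=1+\theta(x)(1-e^{-z})/z$. For large $\nu_0$,
$$Z_1:=zh^{-2}-h^{-1}\Delta(h^{-1}),\qquad Z_2:=h^2I$$
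is a local law. By the Liouville transformation, the temperature equation reads
$$h^{-1}(z-\Delta)(h^{-1}\hat u)=\hat\varphi f+\mathbf 1_\omega\hat G.$$
Since $\tau(h)\le1$, the temperature is controllable to rest. However, $h^2Z_1$ is not a polynomial where $\Delta\theta\neq0$.

For merely measurable laws in dimension $d\ge2$, Theorem 4.4(a) shows that the memory is finite, and arbitrarily short on a subset of positive measure of every uncontrolled ball. Our argument does not show that it vanishes. The obstacle is that the divergence or curl of a rough field need not vanish almost everywhere on the zero set of that field.

**Open Problem 4.13.** Does Theorem 4.4(b) hold without (C) for $d\ge2$?
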